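# The Cost of Memory in a Nonmonotone Levenberg–Marquardt Method at Minimizers That Are Not Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2021) proposed a nonmonotone Levenberg–Marquardt method whose parameter combines the residual norm, with weight $\theta$, and the gradient norm. We ask how fast it converges to a nondegenerate minimizer of the residual that is not a root. We assume $\theta>0$, the usual ratio thresholds $1/4$ and $3/4$, and a singular Jacobian at the minimizer, which is automatic for square systems. Let $N$ be the number of stored residuals, $p_0$ the acceptance threshold, and $\mu_0$ and $m$ the initial and least damping multipliers. Under a nonresonance condition, almost every nearby starting point needs at least a constant times $\min\{N,\log(\mu_0/m)\}$ iterations per digit, while the monotone method needs a bounded number. Close to a fold, for small $m$ and for $\theta$ in explicit intervals, we enclose the rate of every nonexceptional run between two quantities related to Farey fractions. Under a further Diophantine condition, valid for most of these $\theta$, the cost per digit has the exact order $N\min\{N,1/p_0\}$. With the constants of Wu et al., a scalar example asymptotically needs at most 12 Jacobians per digit for $\theta=0.687$ and about 74,000 for $\theta=0.6871$.

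## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^{n'}$ be continuously differentiable, with Jacobian $J$, and put $g=J^TF$. To solve

$$F(x)=0,\tag{1}$$

the Levenberg–Marquardt (LM) method [1, 2] computes the trial step

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k.\tag{2}$$

The subscript $k$ means evaluation at $x_k$, and all norms are Euclidean.

Yamashita and Fukushima [3] proved quadratic convergence for $\lambda_k=\|F_k\|^2$ under a local error bound. Ma and Jiang [4] combined $\|F_k\|$ with $\|g_k\|$. Amini et al. [5] used a bounded function of $\|F_k\|$ and a nonmonotone ratio test. Wu et al. [6] joined these ideas by taking $\lambda_k=\mu_k\psi(x_k)$, where

$$\psi=\theta\frac{\|F\|^\delta}{1+\|F\|^\delta}+(1-\theta)\frac{\|g\|^\delta}{1+\|g\|^\delta},\qquad\theta\in[0,1],\ \delta\in(0,2].\tag{3}$$

Their ratio uses the reference value of Grippo et al. [7]:

$$\bar r_k=\frac{F_{l(k)}^2-\|F(x_k+d_k)\|^2}{\mathrm{Pred}_k},\qquad F_{l(k)}=\max_{0\le j\le\min\{k,N_0\}}\|F_{k-j}\|,\tag{4}$$

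where $\mathrm{Pred}_k=\|F_k\|^2-\|F_k+J_kd_k\|^2$. This ratio governs both the acceptance of $d_k$ and the update of $\mu_k$. We write $N=N_0+1$.

The global theorem of [6] gives only $\liminf\|g_k\|=0$, and its local theorem concerns roots. The method can also converge to a minimizer of $\|F\|$ that is not a root. How long does it then take, and how does this depend on $N$ and $\theta$?

Monotone and purely local LM methods have been analyzed at nonzero residuals in [8, 9]. For the reference value in (4), Dai [10] proved R-linear convergence of line search methods on uniformly convex functions. Qian and Pan [11] and Liu et al. [12] obtained rates under Kurdyka–Łojasiewicz conditions. Worst-case bounds were given by Cartis et al. [13] and, for direct search, by Ding et al. [14], whose deterministic bound grows linearly with the memory. These are upper bounds on the cost, and they do not show that memory slows an actual run. The closest idea known to us is that nonmonotone line searches operate at the edge of stability; see Galli et al. [15].

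We prove lower bounds for almost every local run, and matching bounds in a more special setting. The mechanism is that old residuals make steps look very successful. The damping therefore falls until the iteration is unstable, and the residual climbs back toward its old value. Near a fold, for suitable $\theta$, this process is a circle rotation, as in the classical construction of Sturmian sequences [16]. The rate is then decided by rational approximations of the rotation number. To our knowledge, these lower bounds and rate formulas are new.

Section 2 states the algorithm and proves the general lower bound under a nonresonance condition. Section 3 treats minimizers close to a fold. Section 4 evaluates the rate on an example, and Section 5 concludes.

## 2. The Algorithm and a General Lower Bound

We use the method of [6] with zero stopping tolerance and the standard thresholds $1/4$ and $3/4$. The case $N_0=0$ is the monotone method.

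**Algorithm 1.** Choose $x_0$, $N_0\ge0$, $\mu_0>m>0$ and $0<p_0<1/4$. For $k=0,1,\dots$:

*Step 1.* Stop if $g_k=0$. Otherwise compute $d_k$ and $\bar r_k$ from (2)–(4).

*Step 2.* If $\bar r_k\ge p_0$, accept the step and put $x_{k+1}=x_k+d_k$. Otherwise put $x_{k+1}=x_k$.

*Step 3.* Put $\mu_{k+1}=4\mu_k$ if $\bar r_k<1/4$, $\mu_{k+1}=\max\{\mu_k/4,m\}$ if $\bar r_k>3/4$, and $\mu_{k+1}=\mu_k$ otherwise.

An iteration with $\bar r_k>3/4$ is called *very successful*.

**Assumption 1.** We have $\theta>0$. The map $F$ is $C^2$ near a point $x^*$ with $g(x^*)=0$ and $F(x^*)\ne0$. With

$$A=J(x^*)^TJ(x^*),\qquad S=\sum_iF^{(i)}(x^*)\nabla^2F^{(i)}(x^*),\qquad H=A+S,$$

where $F^{(i)}$ are the components of $F$, the matrix $H$ is positive definite and $A$ is singular.

If $n'\le n$, the singularity of $A$ already follows from $J(x^*)^TF(x^*)=0$.

A *run* is an infinite sequence generated by Algorithm 1 that converges to $x^*$. Put $e_k=x_k-x^*$ and define the rates

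$$\underline\gamma=\liminf_{k\to\infty}\frac{-\log\|e_k\|}{k},\qquad\overline\gamma=\limsup_{k\to\infty}\frac{-\log\|e_k\|}{k}.$$

A rate $\gamma$ corresponds to $(\log10)/\gamma$ iterations per decimal digit.

Let $f(x)=\|F(x)\|^2-\|F(x^*)\|^2$ and $R_k=F_{l(k)}^2-\|F(x^*)\|^2$. Near $x^*$,

$$f_k=e_k^THe_k+o(\|e_k\|^2),\qquad g_k=He_k+o(\|e_k\|),\tag{5}$$

so $\|g_k\|$ has the same rates as $\|e_k\|$. From (2),

$$\mathrm{Pred}_k=\|J_kd_k\|^2+2\lambda_k\|d_k\|^2=-g_k^Td_k+\lambda_k\|d_k\|^2\ge\frac{\|g_k\|^2}{\|J_k\|^2+\lambda_k}.\tag{6}$$

Hence $f_{k+1}\le R_{k+1}\le R_k$. The monotone ratio $r_k=(f_k-f(x_k+d_k))/\mathrm{Pred}_k$ satisfies $r_k\le\bar r_k$. Finally, set

$$\psi^*=\psi(x^*)>0,\qquad\ell_k=\mu_k\psi^*,\qquad\Lambda=\max\{12\|S\|,\mu_0\psi^*\},$$

$$\mathcal L=\{4^j\mu_0\psi^*,\ 4^jm\psi^*:j\in\mathbf Z\},\qquad\mathcal L_0=\mathcal L\cap[m\psi^*,\Lambda].$$

The set $\mathcal L_0$ is finite. Let $T_\ell$ be the map $x_k\mapsto x_k+d_k$ obtained when $\ell_k=\ell$.

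**Lemma 1.** *Let Assumption 1 hold.*

*(a) Each $T_\ell$, $\ell\in\mathcal L_0$, fixes $x^*$ and is $C^1$ near $x^*$, with*

$$T_\ell'(x^*)=\Phi(\ell):=I-(A+\ell I)^{-1}H=(A+\ell I)^{-1}(\ell I-S).\tag{7}$$

*(b) As $x_k\to x^*$, uniformly in $\mu_k\ge m$,*

$$1-r_k=\frac{d_k^TSd_k}{d_k^T(A+2\ell_kI)d_k}+o(1).\tag{8}$$

*(c) For each run there is $\hat\mu\in\{\mu_0,m\}$ such that, for all large $k$, we have $\ell_k\in\mathcal L_0$ and $\mu_k\in\hat\mu4^{\mathbf Z}$, and a very successful iteration divides $\mu_k$ by exactly 4 unless $\mu_k=m$.*

*(d) Let $U$ be a neighborhood of $x^*$. If $x_0$ is close enough to $x^*$, then $x_k\in U$ and $\ell_k\in\mathcal L_0$ for all $k$, and the algorithm either stops at $x^*$ or generates a run.*

*Proof.* (a) The inverse matrix in (2) is continuous near $x^*$. For $x\ne x^*$ it is $C^1$, with derivative $O(1+\|x-x^*\|^{\delta-1})$. The product of this derivative with $g(x)$ tends to zero, and $g'(x^*)=H$.

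(b) Near $x^*$ we have $\lambda_k\ge m\psi^*/2$, so $d_k=O(\|e_k\|)$. Taylor's formula gives

$$\|F(x_k+d_k)\|^2-\|F_k+J_kd_k\|^2=d_k^TSd_k+o(\|d_k\|^2).$$

Divide by $\mathrm{Pred}_k$ and use (6).

(c) By (8), an iteration near $x^*$ with $\ell_k\ge3\|S\|$ is very successful. Thus $\ell_k$ enters $(0,\Lambda]$ and stays there. Take $\hat\mu=m$ if $\mu_k$ ever equals $m$, and $\hat\mu=\mu_0$ otherwise.

(d) Shrink $U$ so that the preceding estimates apply in it. If $x_k\in U$, then $f_k\le f_0$ and (5) give $\|e_k\|=O(\|e_0\|)$. The trial point therefore lies in $U$ when $e_0$ is small. By induction, $x_k\in U$ and $\ell_k\le\Lambda$ for all $k$.

It follows that there are at most $K$ consecutive rejections, for some $K$. By (5) and (6), $\mathrm{Pred}_k\ge cf(x_k+d_k)$ with $c>0$. Every accepted step thus satisfies $f_{k+1}\le\varrho R_k$, where $\varrho=(1+cp_0)^{-1}$. Consequently,

$$R_{k+K+N}\le\varrho R_k,\tag{9}$$

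and $x_k\to x^*$. □

We first record the speed of the monotone method.

**Lemma 2.** *Let Assumption 1 hold and let $N_0=0$. Every run satisfies $\underline\gamma\ge c$, where $c>0$ depends only on $A$, $S$ and $\Lambda$.*

*Proof.* An iteration with $r_k<1/4$ multiplies $\mu_k$ by 4, and any other divides it by at most 4. Since $\mu_k$ is bounded, at least $k/2-O(1)$ of the first $k$ iterations have ratio at least $1/4$. By (5) and (6), each of these multiplies $f$ by at most

$$1-\frac{\lambda_{\min}(H)}{4(\|A\|+\Lambda)}+o(1).$$

The others do not increase $f$. □

**Assumption 2.** The distance $\nu$ between $\mathcal L$ and the spectrum of $S$ is positive.

Since $\psi^*$ is proportional to $\theta$, this holds for all but countably many $\theta$ when $S$ is nonsingular. Neither $\nu$ nor $\Lambda$ changes when $m$ is divided by a power of 4.

Define the *depth* $D(\ell)=\lfloor\log_4(\Lambda/\ell)\rfloor$, and write $D_k=D(\ell_k)$. Steps of large depth expand volume, which makes them rare.

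**Lemma 3.** *Let Assumptions 1 and 2 hold. Almost every $x_0$ near $x^*$ generates a run with*

$$\sum_{i<k}D_i\le C_0k+O(1),\tag{10}$$

*where $C_0$ depends only on $A$, $S$, $\Lambda$ and $\nu$.*

*Proof.* Since $A$ is singular, (7) gives

$$|\det\Phi(\ell)|\ge2c_04^{D(\ell)}\quad(\ell\in\mathcal L_0),\qquad c_0=\frac{\nu^n}{2\Lambda(\|A\|+\Lambda)^{n-1}}.$$

Choose a ball $U$ about $x^*$ on which every $T_\ell$, $\ell\in\mathcal L_0$, is injective and satisfies $|\det T_\ell'|\ge c_04^{D(\ell)}$. By injectivity and Lemma 1(d), every $x_0\ne x^*$ near $x^*$ generates a run in $U$.

Consider a word of $j$ elements of $\mathcal L_0$ with total depth $\Sigma$. By change of variables, the points of $U$ whose successive images under the corresponding maps stay in $U$ have measure at most $|U|c_0^{-j}4^{-\Sigma}$.

At most two elements of $\mathcal L_0$ have a given depth, so $\sum_{\ell\in\mathcal L_0}2^{-D(\ell)}\le4$. Choose $K>0$ with $2^K\ge8/c_0$. The words of length $j$ with $\Sigma\ge Kj$ account for measure at most

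$$|U|c_0^{-j}2^{-Kj}4^j\le|U|2^{-j}.$$

By the Borel–Cantelli lemma, for almost every $x_0$ the first $j$ accepted steps have total depth less than $Kj$ for all large $j$.

It remains to count rejections. The depth changes by at most one per iteration, falls at each rejection, and rises only at accepted steps. Hence the rejections at depth $D$ outnumber the accepted steps at depth $D-1$ by at most one. This proves (10) with $C_0=2K+1$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold. Almost every $x_0$ in a neighborhood of $x^*$ generates a run with*

$$\overline\gamma\le\frac{C}{\min\{N,\log(\mu_0/m)\}},\tag{11}$$

*where $C$ depends only on $A$, $S$, $\Lambda$ and $\nu$.*

*Proof.* Take a run satisfying (10), and let $k$ be large. The least singular value of $\Phi(\ell_k)$ is at least $\nu/(\|A\|+\Lambda)$. Therefore

$$\log f_{k+1}\ge\log f_k-C.\tag{12}$$

If iteration $k$ is not very successful, then

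$$R_k\le f(x_k+d_k)+\mathrm{Pred}_k\le C(\|e_k\|+\|d_k\|)^2.$$

Since $\|d_k\|\le C4^{D_k}\|e_k\|$, such an iteration satisfies

$$\log f_k\ge\log R_k-C(1+D_k).\tag{13}$$

Put $L=\min\{\lfloor N/2\rfloor,D(m\psi^*)\}$. If $L\le1$, the denominator in (11) is at most 3 and (12) suffices. Assume $L\ge2$, so that $L$ is at least a third of that denominator.

Divide the indices into blocks $B_i=\{iL,\dots,iL+L-1\}$, and set

$$Y_i=\max_{k\in B_i}\log f_k,\qquad\Sigma_i=\sum_{k\in B_i}D_k.$$

Let $E_i$ be the minimum of $L$ and the depths of the iterations in $B_i$ that are not very successful. For $k\in B_i$ we have $\log R_k\ge Y_{i-1}$, because $2L\le N$. Using (13) if $E_i<L$ and (12) if $E_i=L$, we obtain

$$Y_{i-1}-Y_i\le C(1+E_i).\tag{14}$$

An iteration in $B_i$ of depth less than $E_i$ is very successful and has $\mu_k>m$, so it raises the depth by one. Any other iteration in $B_i$ leads to depth at least $E_i-1$. Hence $D_{iL+j}\ge\min\{j,E_i-1\}$ for $0\le j<L$. If $E_i\ge1$, then

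$$\Sigma_i\ge\sum_{j=0}^{L-1}\frac{j(E_i-1)}{L-1}=\frac{L(E_i-1)}2.$$

Thus $E_i\le1+2\Sigma_i/L$ in all cases. Summing (14) and using (10) gives $-Y_i\le Ci+O(1)$. By (12), $-\log f_k\le Ck/L+O(1)$ for all large $k$, and (11) follows from (5). □

## 3. Local Convergence near a Fold

We now obtain sharper bounds, which do not involve $m$.

**Assumption 3.** The kernel of $A$ is spanned by a unit vector $v$, and $m\psi^*\le h/4$, where $h=v^TSv=v^THv>0$.

Assumptions 1 and 3 hold throughout this section. For $n\ge2$, let $\sigma^2$ be the least positive eigenvalue of $A$ and put

$$\chi=\frac{\|S\|}{\sigma\sqrt h}.$$

For $n=1$, put $\chi=0$. Our results require $\chi$ to be small.

This is the situation just after two roots have merged and disappeared. Indeed, let $P:\mathbf R^n\to\mathbf R^n$ have a fold at $x^*$. That is, $P'(x^*)$ has corank one, and its right and left null vectors $v,\tilde v$ satisfy $\tilde v^TP''(x^*)[v,v]>0$. For small $s>0$, the map $F=P-P(x^*)+s\tilde v$ satisfies Assumption 1 with $\chi=O(\sqrt s)$.

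**Definition 1.** Put $t_k=h/\ell_k$. The *phase* of a run is the number $\tau\in(1/2,2]$ of the form

$$\tau=\frac{4^jh}{\hat\mu\psi^*}=\frac{4^jh\,(1+\|F(x^*)\|^{-\delta})}{\hat\mu\,\theta},\qquad j\in\mathbf Z.\tag{15}$$

For large $k$, the integer $\log_4(t_k/\tau)$ is the *level* of iteration $k$. A run is *exceptional* if all but finitely many of its iterations are very successful, and *regular* otherwise.

For given data there are at most two possible phases, and only one if $\mu_0/m$ is a power of 4. By Assumption 3, $\mu_k=m$ implies $t_k\ge4$.

Let $u=H^{1/2}v/\sqrt h$, which is a unit vector, and put $z_k=H^{1/2}e_k$ and $s_k=u^Tz_k$. From now on, $\xi$ is any positive number with $\xi\ge\chi$. For large $k$, terms $o(1)$ are absorbed in $O(\xi)$.

**Lemma 4.** *Let $\chi\le1/200$. For $0<\ell\le3h$,*

$$H^{1/2}\Phi(\ell)H^{-1/2}=(1-h/\ell)uu^T+O(\chi).\tag{16}$$

*Along every run, for all large $k$, we have $t_k>1.49/4$, and $r_k>1/4$ whenever $t_k\le1.49$. Moreover,*

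$$\begin{aligned}H^{1/2}(e_k+d_k)&=(1-t_k)s_ku+O(\xi)\|z_k\|,\\ \mathrm{Pred}_k&=\|z_k\|^2+(2t_k-1)s_k^2+O(\xi)\|z_k\|^2.\end{aligned}\tag{17}$$

*The implied constants are absolute.*

*Proof.* We give the proof for $n\ge2$; for $n=1$ the terms involving $v^\perp$ are absent. Note that $h\le\|S\|\le\chi^2\sigma^2$. Splitting a vector $d$ along $v$ and $v^\perp$ gives

$$d^TSd\le(1+\chi)h\|d\|^2+2\chi\,d^TAd.$$

By (8), $1-r_k\le\max\{(1+\chi)t_k/2,\,2\chi\}+o(1)$. For large $k$, this yields $r_k>3/4$ when $t_k\le0.4$, and $r_k>1/4$ when $t_k\le1.49$. In the first case $t_k$ is multiplied by 4, and in the second it cannot decrease. Hence eventually $t_k>1.49/4$, and so $\ell_k<3h$.

Write $(A+\ell I)^{-1}=vv^T/\ell+B$. The matrix $B$ is positive semidefinite, with $Bv=0$ and $\|B\|\le\sigma^{-2}$. Then

$$H^{1/2}(A+\ell I)^{-1}H^{1/2}=(h/\ell)uu^T+G,\qquad G=H^{1/2}BH^{1/2}.$$

The matrix $G$ has rank $n-1$. Its nonzero eigenvalues are those of

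$$B^{1/2}HB^{1/2}=I-vv^T+B^{1/2}(S-\ell I)B^{1/2},$$

so they lie within $4\chi^2$ of 1. Also $u^TGu=(Sv)^TB(Sv)/h\le\chi^2$. The kernel of $G$ therefore makes an angle $O(\chi)$ with $u$, and $G=I-uu^T+O(\chi)$. This proves (16) and the first line of (17). Finally,

$$\ell_k\|(A+\ell_kI)^{-1}He_k\|^2=t_ks_k^2+\ell_k\|BH^{1/2}z_k\|^2=t_ks_k^2+O(\chi^2)\|z_k\|^2.$$

Substituting in $\mathrm{Pred}_k=-g_k^Td_k+\lambda_k\|d_k\|^2$ gives the second line. □

The next lemma uses the standard cone argument of stable manifold theory [17].

**Lemma 5.** *If $n=1$, every run is regular. For general $n$, if $\chi$ is below an absolute constant and no eigenvalue of $S$ lies in $\mathcal L_0$, almost every $x_0$ near $x^*$ generates a regular run.*

*Proof.* An exceptional run is eventually an orbit of $T=T_{m\psi^*}$, for which $t=h/(m\psi^*)\ge4$. If $n=1$, then $|T'(x^*)|\ge3$, so no such run exists.

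In general, choose a ball $U$ about $x^*$ on which all $T_\ell$, $\ell\in\mathcal L_0$, are diffeomorphisms onto their images. By (16), we may assume that $\|T'-(1-t)uu^T\|\le1/2$ on $U$ in the coordinates $z$.

Suppose that the difference $y$ of two points of $U$ lies in the cone $|u^Ty|\ge\|y\|/\sqrt2$. The difference of their images has a component of size at least $2|u^Ty|$ along $u$, and of size at most $|u^Ty|$ orthogonal to $u$. It thus stays in the cone, and its component along $u$ at least doubles.

Consequently, the set of points whose $T$-orbit stays in $U$ meets each line parallel to $u$ at most once. This set is null by Fubini's theorem. So are its preimages under the countably many compositions of the maps $T_\ell|_U$. Lemma 1(d) completes the proof. □

Put $w_k=R_k/f_k$ and $W_p(t)=(t-1)^2+2pt$. Since $R_k$ is nonincreasing,

$$w_{k+1}\le w_kf_k/f_{k+1}.\tag{18}$$

**Lemma 6.** *Let $0<\beta\le1/2$, and let $\xi$ be sufficiently small in terms of $\beta$. Along every regular run with $|\tau-1|\ge\beta$, for all large $k$,*

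$$f(x_k+d_k)=(t_k-1)^2f_ke^{O(\xi)},\qquad\mathrm{Pred}_k=2t_kf_ke^{O(\xi)}.\tag{19}$$

*Consequently, for $p\ge0$,*

$$\bar r_k-p\quad\text{has the sign of}\quad w_k-W_p(t_k)e^{O(\xi)}.\tag{20}$$

*The implied constants depend only on $\beta$.*

*Proof.* At every level, $|1-t_k|\ge\beta$. Let $\omega_k=|1-t_k||s_k|/\|z_k\|$. The quotient $(2t_k+1)/(1-t_k)^2$ is bounded, so (17) gives $r_k=1+O(\omega_k^2+\xi)$ when $\omega_k$ is small. Hence $\omega_k\ge c(\beta)>0$ at every late iteration that is not very successful.

A regular run has arbitrarily late iterations of this kind. If one is rejected, pass to the last rejection in its consecutive string. The next iteration is accepted, with the same $z$ and with $t$ replaced by $t/4$. Moreover,

$$|1-t|\le(4+3/\beta)|1-t/4|.$$

There are thus arbitrarily late accepted steps with $\omega_k\ge c'(\beta)$, where we may take $0<c'(\beta)\le\beta/2$.

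After such a step, (17) shows that $z$ makes an angle $O(\xi)$ with the line through $u$. Then $\omega\ge\beta/2$ at the next accepted step, and the angle bound persists by induction. Thus $s_k^2=(1+O(\xi))\|z_k\|^2$ for all large $k$. Now (17) gives (19), and (4) gives (20). □

**Theorem 2.** *For $0<\beta\le1/2$ there are $\chi_0,c,C>0$, depending only on $\beta$, such that the following holds. If $\chi\le\chi_0$ and $N_0\ge1$, every regular run with $|\tau-1|\ge\beta$ satisfies*

$$\frac{cp_0}{N}\le\underline\gamma\le\overline\gamma\le\frac CN.$$

*Proof.* Take $\xi=\chi_0$ small enough for Lemma 6, and consider only large $k$. By (18) and (19), $w_{k+1}\le Cw_k$ always, and $w_{k+1}\le w_k$ if $t_k\ge4$.

Suppose that $t_k<4$. Iterations $k-1$ and $k-2$ cannot both be very successful, since then $t_{k-2}<1/4$. The latest of them that is not very successful has $t<16$, and so has $w\le C$ by (20). Hence $w_k$ and $w_{k+1}$ are bounded by a constant.

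The case $t_k<4$ occurs infinitely often, since otherwise $f_k$ would eventually be nondecreasing. Therefore $w_k\le C$ for all large $k$. In particular, $f_k\ge f_{k-N_0}/C$, which gives the upper bound.

By (20), $t_k\le C$ at accepted steps, and hence at all late iterations. So there are at most $C$ consecutive rejections. Also $\mathrm{Pred}_k\ge cR_k$ by (19), and every accepted step has $f_{k+1}\le(1-cp_0)R_k$. The lower bound follows as in (9). □

We now close the gap between these bounds for most phases in

$$\mathcal I=[1.35,\,1.49].$$

For $\tau\in\mathcal I$, define

$$a=-\log(\tau-1),\quad b=\log(4\tau-1),\quad\alpha=\frac a{a+b},\quad\eta=\frac12\log\Big(1+\frac{8p_0\tau}{(4\tau-1)^2}\Big).$$

Then $0.71<a<1.05$, $1.48<b<1.61$, $0<\eta<p_0$ and $W_{p_0}(4\tau)=e^{2(b+\eta)}$.

An accepted step is called *short* at level 0 and *long* at level 1. Let $k_0<k_1<\cdots$ be the accepted iterations, and put

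$$y_j=\tfrac12\log f_{k_j},\qquad\rho_j=\tfrac12\log R_{k_j},\qquad N'=\lfloor N/2\rfloor.$$

The next lemma says that, up to small errors, the algorithm takes the long step whenever it is acceptable, although this step increases the error.

**Lemma 7.** *There are absolute constants $\xi_0,C_1>0$ with the following property. Let $N_0\ge1$, $\xi\le\xi_0$ and $\kappa=C_1\xi$. In a regular run with $\tau\in\mathcal I$, every sufficiently late accepted step is short or long, and*

$$\begin{aligned}&\text{short:}&&|y_{j+1}-y_j+a|\le\kappa,\qquad y_j\ge\rho_j-b-\eta-\kappa;\\&\text{long:}&&|y_{j+1}-y_j-b|\le\kappa;\\&\text{both:}&&y_{j+1}\le\rho_j-\eta+\kappa.\end{aligned}\tag{21}$$

*Moreover, for large $i\le j$ we have $k_j-k_i\le2(j-i)+1$, and*

$$\max_{0\le q<N'}y_{j-q}\le\rho_j\le\max_{0\le q<N}y_{j-q}.\tag{22}$$

*Proof.* On $\mathcal I$,

$$e^{2b}>19.3,\qquad e^{2a}<8.2,\qquad e^{2a}W_{3/4}(\tau)<17.6,\qquad e^{-2b}W_{1/4}(4\tau)<1.14.\tag{23}$$

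Each left side is monotone, and it suffices to check $\tau=1.35$.

By Lemma 4, the level is eventually nonnegative and every iteration at level 0 is accepted. Level 0 occurs infinitely often, since accepted steps at higher levels increase $f$. An iteration $k$ at level 0 has three possible predecessors, which we estimate by (18)–(20) and (23).

(i) After a step at level 0 that is not very successful, $w_k<18$.

(ii) After a rejection at level 1, $w_k\le e^{2(b+\eta)+O(\xi)}$.

(iii) After an accepted step at level 1 with ratio below $1/4$, $w_k<1.2$.

In all three cases,

$$w_k\le e^{2(b+\eta)+O(\xi)}.\tag{24}$$

If iteration $k+1$ is a long step, then $w_{k+2}\le e^{2(a+\eta)+O(\xi)}<10$. Acceptance at a positive level requires $w>19$, and rejections do not increase $w$. All subsequent trials are therefore rejected until level 0 is reached.

Between two consecutive short steps there is thus either nothing, or one rejection, or one long step followed by at most two rejections. Each gap $k_{j+1}-k_j$ is at most 3, and a gap of 3 is preceded by a gap of 1. This proves the bound on $k_j-k_i$.

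The left inequality in (22) follows because $2(N'-1)+1\le N_0$. The right one follows from the definition of $R_k$. The first two lines of (21) follow from (19) and (24). The third follows from (20) for long steps, and from $a>\eta$ for short steps. □

For an integer $q\ge1$ and a real $s$, let $\Delta_q(s)$ be the least number $\ge s$ that is congruent to $qa$ modulo $a+b$. Define

$$V(Q,s)=\min_{1\le q\le Q}\frac{\Delta_q(s)}q.$$

For small $s>0$ we have $V(Q,s)=(a+b)(\alpha-\alpha_Q)$, where $\alpha_Q$ is the largest fraction strictly below $\alpha$ with denominator at most $Q$. This is the left Farey neighbor of $\alpha$ of order $Q$.

Let $\underline\Gamma$ and $\overline\Gamma$ be the lower and upper limits of $-j^{-1}\log\|e_{k_j}\|$. They are the rates per accepted step, that is, per Jacobian evaluation.

**Theorem 3.** *Let $N_0\ge1$, $\xi>0$, $\chi\le\xi\le\xi_0$ and $\kappa=C_1\xi$. Every regular run with $\tau\in\mathcal I$ satisfies $\underline\Gamma/2\le\underline\gamma\le\overline\gamma\le\overline\Gamma$ and*

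$$V(N,\eta-4N\kappa)-\kappa\le\underline\Gamma\le\overline\Gamma\le V(N',\eta+4N\kappa)+\kappa.\tag{25}$$

*If $n=1$ and $\eta\not\equiv qa\pmod{a+b}$ for $1\le q\le N$, every run with $\tau\in\mathcal I$ satisfies*

$$V(N,\eta)\le\underline\Gamma\le\overline\Gamma\le V(\lfloor N/2\rfloor,\eta).\tag{26}$$

*Proof.* The comparison of the rates follows from $j\le k_j\le2j+O(1)$. All indices below are large. By (21), for each $q\ge1$,

$$|y_i-y_{i+q}-X|\le q\kappa\quad\text{for some }X\equiv qa\pmod{a+b}.\tag{27}$$

For the lower bound, fix $j$. By (21) and (22), some $q\in\{1,\dots,N\}$ satisfies $y_{j+1-q}-y_{j+1}\ge\eta-\kappa$. The corresponding $X$ is at least $\eta-4N\kappa$, and so $X\ge\Delta_q(\eta-4N\kappa)$. With $V_-=V(N,\eta-4N\kappa)-\kappa$, we obtain

$$y_{j+1}\le y_{j+1-q}-qV_-.$$

By induction, $y_j+jV_-$ is bounded above. Hence $\underline\Gamma\ge V_-$.

For the upper bound, we first show that

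$$y_j\ge y_i-(a+b)-\eta-2\kappa\qquad(i\le j\le i+N').\tag{28}$$

This holds for $j=i$, and long steps preserve it. If step $j<i+N'$ is short, then $\rho_j\ge y_i$ by (22), and (21) gives (28) for $j+1$.

Now let $q\le N'$. By (28), the number $X$ in (27) satisfies

$$X-(a+b)\le\eta+(q+2)\kappa<\eta+4N\kappa.$$

Hence $X\le\Delta_q(\eta+4N\kappa)$. Thus $y_i-y_{i+q}\le\Delta_q(\eta+4N\kappa)+q\kappa$ for all large $i$. Iterating and minimizing over $q$ proves (25).

If $n=1$, then $\chi=0$ and we may let $\xi\to0$. The functions $\Delta_q$, $q\le N$, are constant near $\eta$, so (26) follows. □

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer, and put $M=\min\{N,\lfloor1/p_0\rfloor\}$.

**Theorem 4.** *For each $\zeta\in(0,1)$ there are $c,C>0$, depending only on $\zeta$, such that the following holds. Let $N_0\ge1$ and $\chi\le c/M^2$. If a regular run has phase $\tau\in\mathcal I$ and*

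$$\langle q\alpha\rangle\ge\frac{\zeta}{\sqrt{qM}}\qquad(1\le q\le M),\tag{29}$$

*then*

$$\frac c{MN}\le\underline\gamma\le\overline\gamma\le\frac C{MN}.\tag{30}$$

*For each $M$, the phases in $\mathcal I$ that violate (29) have measure at most $8\zeta$.*

*Proof.* Take $\xi=c/M^2$, with $c$ so small that Theorems 2 and 3 apply and $\kappa\le\zeta/(4M^2)$.

We begin with the lower bound. If $N>1/p_0$, it follows from Theorem 2. Otherwise $M=N$. By (29), every number congruent to $qa$, with $1\le q\le N$, has absolute value at least $2\zeta/N$. Since $\eta-4N\kappa>-\zeta/N$, we have $\Delta_q(\eta-4N\kappa)\ge2\zeta/N$. Then (25) gives $\underline\Gamma\ge\zeta/N^2$.

If $M<4$, the upper bound follows from Theorem 2. Let $M\ge4$. Dirichlet's theorem [18] states that, for each integer $Q\ge1$, there are coprime integers $p,q$ with $1\le q\le Q$ and $|q\alpha-p|\le1/(Q+1)$. Taking $Q=\lfloor M/4\rfloor$ and using (29), we obtain

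$$|q\alpha-p|<\frac4M\le\frac1q,\qquad\frac{\zeta^2M}{16}<q\le\frac M4.$$

For $0\le r<q$, the point $r\alpha$ is within $1/q$ of $rp/q$. These points therefore meet every closed arc of length $3/q$ in $\mathbf R/\mathbf Z$.

Fix a large $i$, and put $j=i+N'-q+1$ and $s=\eta+4q\kappa$. Choose $0\le r<q$ so that $y_i-y_j+ra$ is congruent modulo $a+b$ to some

$$X^*\in[s,\ s+3(a+b)/q].$$

By (27), $y_i-y_{j+r}$ is within $q\kappa$ of a number $X\equiv X^*\pmod{a+b}$. Since $j+r\le i+N'$, inequality (28) gives $X<a+b+s$. Hence $X\le X^*$, and

$$y_i-y_{j+r}\le\eta+5q\kappa+\frac{3(a+b)}q\le\frac CM.$$

Here we used $\eta<p_0\le1/M$. Also $N/4<j+r-i\le N/2$. Repeating the construction from $j+r$ gives $\overline\Gamma\le4C/(MN)$, which proves (30).

Finally, the numbers $\alpha\in[0,1]$ that violate (29) have measure at most $\sum_{q\le M}2\zeta/\sqrt{qM}\le4\zeta$. On $\mathcal I$,

$$-\frac{d\alpha}{d\tau}=\frac{b/(\tau-1)+4a/(4\tau-1)}{(a+b)^2}>\frac12,$$

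which gives the last assertion. □

The cost per digit is thus quadratic in the memory as long as $N\le1/p_0$. In [6], $1/p_0=10^4$. For comparison, if $N_0=0$, then $w_k=1$. By (20), a regular run with $\tau\in\mathcal I$ then eventually takes only short steps, and its rate is $a+O(\xi)$.

**Corollary 1.** *Fix $n\ge1$, $\theta>0$, $\delta$ and $p_0$, and let $\mu_0/m$ be a power of 4. There is a nonempty set of square systems, open in the $C^2$ topology on a ball, each having a local minimizer with the following property. For every $N_0\ge1$, almost every nearby starting point generates a run satisfying (30) with absolute constants.*

*Proof.* Choose $\tau$ in the interior of $\mathcal I$ with $\alpha=(3-\sqrt5)/2$. Since $\alpha$ is a quadratic irrational, $\langle q\alpha\rangle\ge2\zeta/q$ for all $q$, with an absolute $\zeta>0$. Put $h=2\tau\mu_0\theta$ and

$$F(x)=\big(1+\tfrac h2(x^{(1)})^2,\ \sigma x^{(2)},\dots,\sigma x^{(n)}\big).$$

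At $x^*=0$ we have $\psi^*=\theta/2$ and $m\psi^*<h/4$, and the phase is $\tau$. No eigenvalue of $S$ lies in $\mathcal L_0$, and $\chi<cp_0^2$ for large $\sigma$.

A small $C^2$ perturbation has a nearby nondegenerate minimizer with nonzero residual, and its Jacobian there again has corank one. The phase changes little, so the preceding conditions persist, as do the finitely many inequalities $\langle q\alpha\rangle>\zeta/q$, $q\le1/p_0$. These imply (29) for every $N$. Apply Lemma 5 and Theorem 4. □

## 4. A Numerical Example

Take $F(x)=1+x^2+x^3$, which has a real root. At the local minimizer $x^*=0$ we have $h=2$ and $\psi^*=\theta/2$ for every $\delta$. We use the constants of [6]: $N_0=5$, $p_0=10^{-4}$, $\mu_0=1$ and $m=10^{-8}$.

Let $1/\theta\in\mathcal I$, and let $x_0\ne0$ be sufficiently close to 0. Since $n=1$, the estimates (19) hold from the start. The first trial is at level 1 and is rejected, after which the pattern in the proof of Lemma 7 applies. Thus $\mu_k\ge1/4$ for all $k$, and $\tau=1/\theta$.

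If $\alpha<2/5$ and $2a-b>\eta$, both sides of (26) equal $(2a-b)/3$. The rate is then exactly

$$\Gamma=-\tfrac13\log\big[(\tau-1)^2(4\tau-1)\big].\tag{31}$$

The entries of Table 1 are values of (26), (31) and the monotone rate $a$. They are not measured iteration counts.

**Table 1:** Asymptotic number of Jacobian evaluations per decimal digit.

| $\theta$ | $(\tau-1)^2(4\tau-1)$ | $N_0=0$ | $N_0=5$ |
|---|---|---|---|
| 0.6870 | 1.001013 | 2.93 | between 2.9 and 11.8 |
| 0.6871 | 0.999907 | 2.93 | $7.4\times10^4$ |
| 0.6880 | 0.989998 | 2.91 | 687 |
| 0.6900 | 0.968287 | 2.88 | 214 |
| 0.7000 | 0.865889 | 2.72 | 48 |

At $\theta=0.6871$, one long step almost exactly undoes two short steps, and the ratio test accepts it. At $\theta=0.6870$, it would more than undo them, so this slow cycle cannot persist.

## 5. Conclusion

At a nondegenerate, nonresonant minimizer with nonzero residual and singular Jacobian, the nonmonotone method with $\theta>0$ needs at least a constant times $\min\{N,\log(\mu_0/m)\}$ iterations per digit from almost every nearby point. Close enough to a fold and for small $m$, regular runs cost on the order of $N\min\{N,1/p_0\}$ iterations per digit for most phases in $\mathcal I$.

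The slowdown is easy to remove. Fix $c>0$, and replace $F_{l(k)}$ by $\|F_k\|$ in (4) whenever $F_{l(k)}\le(1+c)\|F_k\|$. Along any sequence converging to $x^*$, the modified method is eventually monotone, so the bound of Lemma 2 holds for every $N_0$.

We have not treated $\theta=0$, determined the exact order for phases outside $\mathcal I$, or decided whether the logarithm in (11) is needed in general.
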